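\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lv}{\lVert}
\newcommand{\rv}{\rVert}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\title{\textbf{Why Does Gradient Descent with Logistic Loss\\
Find Interpolating Two-Layer Networks?\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chatterji, Long and Bartlett proved that, once the logistic loss of a two-layer Huberized ReLU network is small, gradient descent sends it to zero at rate $1/t$. We derive this theorem, with its constants and under weaker hypotheses, from one tangent inequality for the logarithm of the loss, evaluated at the next iterate and at the origin. We also give a short proof of their second theorem, that on clustered data a single step from a random initialization makes the loss small.
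\end{abstract}

\section{Introduction}

A network can reach vanishing logistic loss only by sending its weights to infinity, so an account of interpolation at fixed width has to follow gradient descent arbitrarily far from its starting point. Chatterji, Long and Bartlett \cite{CLB21a} gave such an account for two-layer networks with Huberized ReLUs. Their main theorem says that, at any width, an initial loss below $1/n^{1+C_1}$ on $n$ examples leads to loss $O(1/t)$ after $t$ steps. Their second theorem supplies such a starting point for clustered data.

In this paper we give a proof of the main theorem that takes about a page. It needs only an initial loss below $1/(en)$, a threshold that is within a factor of two of the best possible, and it drops two of the three original restrictions on the step-size. We also reprove the second theorem, with a width requirement that does not involve the input dimension.

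The ideas are as follows. We regard the iterates as performing gradient ascent on $\Phi=\log\frac{1}{enL}$, where $L$ is the training loss. The logistic loss is log-concave, so the negative logarithm of the loss on one example lies above its tangent planes, up to an error caused by the curvature of the hidden units. Using this at the next iterate shows that each step increases $\Phi$. Using it at the origin gives the Euler inequality $\theta\cdot\nabla\Phi(\theta)\ge\Phi(\theta)$. Both estimates hold on the whole parameter space, and the rate follows from them in three displayed lines.

By comparison, the proof in \cite{CLB21a} works with $L$ itself and uses ten lemmas. It bounds a weak Hessian block by block. That bound depends on the loss, so an inner induction controls the loss along each step. The gradient is bounded below through a concave minimization problem and small-loss expansions, and a three-part induction puts the pieces together. Our proof has no Hessian, no control of the loss between iterates and no small-loss expansions, and its only inductive hypothesis is $\Phi>0$.

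Two important ideas are inherited. Bounding the gradient below by its alignment with the weights, and comparing a smoothed margin like $\Phi$ with the norm of the weights, are due to Lyu and Li \cite{LL20}, who treated homogeneous networks. Squaring the logarithm in that comparison, to leave room for the discretization error, is from \cite{CLB21a}. What we add is the observation that log-concavity delivers both inputs to this comparison at once, and globally.

The closest later analyses that we know are \cite{CLB21b}, which extends the original argument to deep networks and keeps its three-part induction, and that of Cai, Wu, Mei, Lindsey and Bartlett \cite{CWM24}. The latter authors prove a $\Theta(1/t)$ rate for nearly homogeneous predictors, including the networks studied here, from a loss threshold that is already of order $1/n$. They also prove that the normalized margin nearly increases, which we do not. Their analysis uses three surrogate margin functions, and their theorem concerns a constant step-size, so it does not contain the theorem of \cite{CLB21a}.

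Section~\ref{s:defs} states the two theorems, and Sections~\ref{s:general} and~\ref{s:clusters} prove them. Section~\ref{s:related} credits further related work, and Section~\ref{s:discussion} discusses the threshold.

\section{Preliminaries and Main Results}\label{s:defs}

\subsection{Notation}

We write $\lv\cdot\rv$ for the Euclidean norm and $[k]$ for $\{1,\ldots,k\}$. We quote three textbook inequalities \cite[Chapters 2 and 5]{BLM13}. The main theorem uses only the first.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $|X|\le B$, then $\E e^{X}\le \exp(\E X+B^2/2)$.
\item \emph{Hoeffding's inequality.} If $S$ is a sum of $N$ independent variables with values in $[-B,B]$, then $\Pr[S<\E S-a]\le\exp(-a^2/(2NB^2))$ for $a>0$.
\item \emph{Gaussian concentration.} If $F$ is $B$-Lipschitz and $Z\sim\cN(0,\sigma^2I)$, then $\Pr[|F(Z)-\E F(Z)|>a]\le2\exp(-a^2/(2B^2\sigma^2))$ for $a>0$.
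\end{itemize}

\subsection{The Setting}

The setting is that of \cite{CLB21a}. There are $2p$ hidden units, with fixed output weights $u_i=1$ for $i\le p$ and $u_i=-1$ for $i>p$. With $h=1/p$, the network computes
\[
f_\theta(x)=\sum_{i=1}^{2p}u_i\,\phi(v_i\cdot x+b_i),
\qquad
\phi(a)=\begin{cases}0&\text{if }a<0,\\ a^2/(2h)&\text{if }0\le a\le h,\\ a-h/2&\text{if }a>h.\end{cases}
\]
The trainable parameters are $\theta=(w_1,\ldots,w_{2p})$, where $w_i=(v_i,b_i)\in\R^{d+1}$. The data are unit vectors $x_1,\ldots,x_n\in\R^d$ with labels $y_s\in\{-1,1\}$. Put $z_s=(x_s,1)$. The margin on example $s$ and the training loss are
\[
m_s(\theta)=y_sf_\theta(x_s)=\sum_{i=1}^{2p}y_su_i\,\phi(w_i\cdot z_s),
\qquad
L(\theta)=\frac1n\sum_{s=1}^n\ell(m_s(\theta)),
\]
where $\ell(m)=\log(1+e^{-m})$. Since $0\le\phi'\le1$ and $\lv z_s\rv^2=2$,
\begin{equation}\label{e:lip}
\lv\nabla m_s(\theta)\rv\le2\sqrt p\qquad\text{for all }s\text{ and }\theta.
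\end{equation}
Gradient descent sets $\theta^{(t+1)}=\theta^{(t)}-\alpha_t\nabla L(\theta^{(t)})$, and we write $L_t=L(\theta^{(t)})$.

\subsection{A General Bound}

\begin{theorem}\label{t:general}
Fix any $p\ge1$, any data set and any $\theta^{(1)}$. Let $0<Q_1\le e^2/(120p)$ and $\alpha_t=Q_1\log^2(1/L_t)$. If $L_1<1/(en)$, then for every $t\ge1$,
\begin{equation}\label{e:rate}
\frac1{L_t}\ge\frac1{L_1}+\frac{9Q_1\log^4\frac1{enL_1}}{10\lv\theta^{(1)}\rv^2}\,(t-1).
\end{equation}
In particular, if $n\ge2$ and $L_1\le n^{-25}$, then for every $t\ge1$,
\begin{equation}\label{e:original}
L_t\le\frac{L_1}{Q_2(t-1)+1}
\qquad\text{whenever}\qquad
0<Q_2\le\frac{125\,Q_1L_1\log^4(1/L_1)}{216\lv\theta^{(1)}\rv^2}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{CLB21a}, with $C_1=24$. The upper limit $\widetilde Q_1$ on $Q_1$ in that paper is a minimum of three terms, one of which is $e^2/(120p)$. Its upper limit $\widetilde Q_2$ on $Q_2$ is the one in \eqref{e:original} with $\theta^{(1)}$ replaced by the rescaled weights $V^{(1)}=\sqrt2\,\theta^{(1)}$, and so is smaller. If the step-sizes there are instead read as acting on $V$, the iteration is ours with $Q_1/2$ in place of $Q_1$, and \eqref{e:original} then gives exactly $\widetilde Q_2$.

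\subsection{Clustered Data with Random Initialization}

Now let the entries of $\theta^{(0)}$ be independent $\cN(0,\sigma^2)$ variables. Suppose that $[n]$ is partitioned into clusters $\cK_1,\cK_2$ labeled $1$ and $\cK_3,\cK_4$ labeled $-1$, with unit-length centers $\mu_1,\ldots,\mu_4$, such that
\begin{itemize}
\item $(1/4-\epsilon)n\le|\cK_k|\le(1/4+\epsilon)n$ for each $k$;
\item $\lv x_s-\mu_k\rv\le r$ whenever $s\in\cK_k$;
\item $\mu_k\cdot\mu_{k'}\le\Delta$ whenever $\cK_k$ and $\cK_{k'}$ have opposite labels.
\end{itemize}

\begin{theorem}\label{t:clusters}
There are absolute constants $C_2,C_4,C_5,C_6>0$ with the following property. Let $\beta,\delta\in(0,1/2)$, $n\ge4$ and $C_3=\max\{20/\beta,\,18/(1-2\beta)\}$. Suppose that $\Delta,r,\epsilon<C_2$, $\alpha_0=p^{-1/2-\beta}$, $\sigma=p^{-1/2-\beta/2}$ and $p\ge\log^{C_3}(n/\delta)$. Then, with probability at least $1-\delta$,
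\begin{enumerate}
\item[(a)] $L_1\le\exp(-C_4p^{1/2-\beta})$, and
\item[(b)] the step-sizes $\alpha_t=C_5\log^2(1/L_t)/p$, $t\ge1$, give $L_t\le C_6d/(p^{1-3\beta}t)$ for every $t>1$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2]{CLB21a}, which assumes $p\ge\log^{C_3}(nd/\delta)$.

\section{Proof of Theorem~\ref{t:general}}\label{s:general}

\subsection{Additional Definitions}

Let $\psi=-\log\ell$ and $\psi_s(\theta)=\psi(m_s(\theta))$, and define
\[
\Phi(\theta)=\log\frac1{enL(\theta)}=-1-\log\sum_{s=1}^ne^{-\psi_s(\theta)}.
\]
From $-\ell'=1-e^{-\ell}$ we get $\psi'=(1-e^{-\ell})/\ell=\int_0^1e^{-a\ell}\,da$. As $\ell$ is positive and decreasing, this shows that
\begin{equation}\label{e:psi}
\psi\text{ is convex and }0\le\psi'\le1.
\end{equation}

\subsection{Technical Tools}

The first lemma is the tangent inequality.

\begin{lemma}\label{l:tangent}
For all $s$, $\theta$ and $\theta'$, the inequality
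\[
\psi_s(\theta')\ge\psi_s(\theta)+\nabla\psi_s(\theta)\cdot(\theta'-\theta)-E
\]
holds with $E=p\lv\theta'-\theta\rv^2$. When $\theta'=0$ it also holds with $E=1/2$.
\end{lemma}
\begin{proof}
Let $D(a,b)=\phi(b)-\phi(a)-\phi'(a)(b-a)$. Since $\phi'$ is nondecreasing and $p$-Lipschitz, $0\le D(a,b)\le p(b-a)^2/2$. The formula for $\phi$ also gives $D(a,0)=a\phi'(a)-\phi(a)\le1/(2p)$. Exactly $p$ of the signs $y_su_i$ are negative and $\lv z_s\rv^2=2$, so in both cases
\[
m_s(\theta')-m_s(\theta)-\nabla m_s(\theta)\cdot(\theta'-\theta)
=\sum_{i=1}^{2p}y_su_i\,D(w_i\cdot z_s,\,w_i'\cdot z_s)\ge-E.
\]
By \eqref{e:psi}, $\psi_s(\theta')-\psi_s(\theta)\ge\psi'(m_s(\theta))\,\big(m_s(\theta')-m_s(\theta)\big)\ge\nabla\psi_s(\theta)\cdot(\theta'-\theta)-E$.
\end{proof}

Averaging its two cases over the examples gives the two properties of $\Phi$ that we need.

\begin{lemma}\label{l:Phi}
For all $\theta$ and $\xi$,
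\begin{enumerate}
\item[(a)] $\Phi(\theta+\xi)\ge\Phi(\theta)+\nabla\Phi(\theta)\cdot\xi-3p\lv\xi\rv^2$;
\item[(b)] $\theta\cdot\nabla\Phi(\theta)\ge\Phi(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla\Phi(\theta)=\sum_s\lambda_s\nabla\psi_s(\theta)$, where $\lambda$ is the probability vector with $\lambda_s\propto e^{-\psi_s(\theta)}$.

(a) By \eqref{e:lip} and \eqref{e:psi}, $|\nabla\psi_s(\theta)\cdot\xi|\le2\sqrt p\lv\xi\rv$. Lemma~\ref{l:tangent} and Hoeffding's lemma therefore give
\[
e^{\Phi(\theta)-\Phi(\theta+\xi)}
=\sum_s\lambda_se^{\psi_s(\theta)-\psi_s(\theta+\xi)}
\le e^{p\lv\xi\rv^2}\sum_s\lambda_se^{-\nabla\psi_s(\theta)\cdot\xi}
\le e^{3p\lv\xi\rv^2-\nabla\Phi(\theta)\cdot\xi}.
\]

(b) Since $\psi_s(0)=-\log\log2<1/2$, Lemma~\ref{l:tangent} with $\theta'=0$ gives $\theta\cdot\nabla\psi_s(\theta)\ge\psi_s(\theta)-1\ge\Phi(\theta)$ for every $s$. Average this with the weights $\lambda_s$.
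\end{proof}

\subsection{The Proof}

Write $\Phi_t=\Phi(\theta^{(t)})$, $G_t=\lv\nabla\Phi(\theta^{(t)})\rv$, $N_t=\lv\theta^{(t)}\rv$ and $\eta_t=\alpha_tL_t$. Because $\nabla\Phi=-\nabla L/L$, the update is $\theta^{(t+1)}=\theta^{(t)}+\eta_t\nabla\Phi(\theta^{(t)})$.

Suppose that $\Phi_t>0$, as is assumed for $t=1$. Then $L_t<1$, and since $a\log^2(1/a)\le4/e^2$ on $(0,1)$, we have $\eta_t\le4Q_1/e^2\le1/(30p)$. By Lemma~\ref{l:Phi}(a),
\begin{equation}\label{e:ascent}
\Phi_{t+1}\ge\Phi_t+\tfrac9{10}\eta_tG_t^2.
\end{equation}
Hence $\Phi_t>0$ and \eqref{e:ascent} hold for all $t$. Lemma~\ref{l:Phi}(b) gives $N_tG_t\ge\Phi_t>0$. Using \eqref{e:ascent}, this bound and the triangle inequality in turn,
\[
\frac{\Phi_{t+1}^2}{\Phi_t^2}\ge1+\frac{9\eta_tG_t^2}{5\Phi_t}\ge1+\frac{\eta_tG_t}{N_t}\ge\frac{N_{t+1}}{N_t}.
\]
So $\Phi_t^2/N_t$ is nondecreasing, and $\Phi_tG_t\ge\Phi_t^2/N_t\ge\Phi_1^2/N_1$. Finally, $e^a-1\ge a$ and $\alpha_t\ge Q_1\Phi_t^2$, so \eqref{e:ascent} gives
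\[
\frac1{L_{t+1}}-\frac1{L_t}=\frac{e^{\Phi_{t+1}-\Phi_t}-1}{L_t}
\ge\frac9{10}\alpha_tG_t^2\ge\frac9{10}Q_1(\Phi_tG_t)^2\ge\frac{9Q_1\Phi_1^4}{10N_1^2}.
\]
Summing over $t$ proves \eqref{e:rate}.

If $n\ge2$ and $L_1\le n^{-25}$, then $en\le n^{5/2}\le L_1^{-1/10}$, so $\Phi_1\ge\frac9{10}\log(1/L_1)>0$. As $(9/10)^5>125/216$, multiplying \eqref{e:rate} by $L_1$ gives \eqref{e:original}. \qed

\section{Proof of Theorem~\ref{t:clusters}}\label{s:clusters}

At initialization every example enters the gradient with weight close to $1/2$. If these weights were exactly $1/2$, the hidden units would move independently, and the change in each margin would be a sum of independent bounded variables. We estimate the mean of this sum directly. This replaces the division of the units into four groups, and the seven-part concentration lemma, of \cite{CLB21a}.

\subsection{Analysis of the Initial Step}

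The cluster assumptions are used only in the next lemma. The angle computation behind it is the one in \cite{CLB21a}.

\begin{lemma}\label{l:kernel}
Let $w\sim\cN(0,\sigma^2I_{d+1})$ and $K_{sq}=(z_s\cdot z_q)\Pr[w\cdot z_s>0,\ w\cdot z_q>0]$. If $C_2$ is a small enough absolute constant, then $\frac1n\sum_{q=1}^ny_sy_qK_{sq}\ge\frac1{16}$ for every $s$.
\end{lemma}
\begin{proof}
By rotational invariance, $K_{sq}=\kappa(x_s\cdot x_q)$, where
\[
\kappa(a)=(1+a)\,\frac{\pi-\arccos((1+a)/2)}{2\pi}.
\]
On $[-1,1]$ this function is continuous, nonnegative and increasing, with $\kappa(0)=1/3$ and $\kappa(1)=1$. By the Cauchy--Schwarz inequality, $x_s\cdot x_q\ge1-2r$ within a cluster, and $x_s\cdot x_q\le\Delta+2r$ when $y_s\ne y_q$. Discarding the other cluster with label $y_s$, we get
\[
\frac1n\sum_qy_sy_qK_{sq}\ge\Big(\frac14-C_2\Big)\kappa(1-2C_2)-\Big(\frac12+2C_2\Big)\kappa(3C_2).
\]
The right side tends to $1/4-1/6>1/16$ as $C_2\to0$.
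\end{proof}

Fix such a $C_2$.

\begin{lemma}\label{l:step}
Under the hypotheses of Theorem~\ref{t:clusters}, with probability at least $1-\delta$,
\[
\lv\theta^{(1)}\rv\le5\sqrt{d/p^\beta}
\qquad\text{and}\qquad
m_s(\theta^{(1)})\ge p^{1/2-\beta}/50\quad\text{for all }s.
\]
\end{lemma}
\begin{proof}
Put $\tau=1/100$. Since $\log(n/\delta)>2$ and $C_3\beta\ge20$, we have
\begin{equation}\label{e:wide}
p^\beta\ge2^{19}\log(n/\delta)\ge2^{20}.
\end{equation}
The first update is
\[
\theta^{(1)}=\theta^{(0)}+\frac{\alpha_0}n\sum_{q=1}^ng_q\nabla m_q(\theta^{(0)}),
\qquad g_q=\frac1{1+\exp(m_q(\theta^{(0)}))}.
\]
Let $\bar\theta$ be the result of replacing every $g_q$ by $1/2$. Write $w_i$ and $\bar w_i$ for the blocks of $\theta^{(0)}$ and $\bar\theta$.

\emph{Step 1: the initialization.} Each $m_s(\theta^{(0)})$ has mean zero, because $\sum_iu_i=0$. Also $\E\lv\theta^{(0)}\rv\le\sigma\sqrt{2p(d+1)}\le2\sqrt{d/p^\beta}$. By \eqref{e:lip} and Gaussian concentration, outside an event of probability at most $2ne^{-\tau^2p^\beta/8}+2e^{-p/2}$,
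\[
\max_s|m_s(\theta^{(0)})|\le\tau
\qquad\text{and}\qquad
\lv\theta^{(0)}\rv\le3\sqrt{d/p^\beta}.
\]
The update has length at most $2\alpha_0\sqrt p=2p^{-\beta}$, so these bounds give the claim about $\lv\theta^{(1)}\rv$. They also give $|g_q-1/2|\le\tau/4$ for all $q$, and then two uses of \eqref{e:lip} yield
\begin{equation}\label{e:compare}
|m_s(\theta^{(1)})-m_s(\bar\theta)|\le2\sqrt p\,\lv\theta^{(1)}-\bar\theta\rv\le\tau\alpha_0p.
\end{equation}

\emph{Step 2: the step to $\bar\theta$.} Here we do not condition on the event of Step~1. Fix $s$, and write $m_s(\bar\theta)-m_s(\theta^{(0)})=\sum_iX_i$, where $X_i=y_su_i\big(\phi(\bar w_i\cdot z_s)-\phi(w_i\cdot z_s)\big)$. The displacement
\[
(\bar w_i-w_i)\cdot z_s=\frac{\alpha_0u_i}{2n}\sum_qy_q\,(z_s\cdot z_q)\,\phi'(w_i\cdot z_q)
\]
depends only on $w_i$ and has absolute value at most $\alpha_0$. So the $X_i$ are independent, $|X_i|\le\alpha_0$, and
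\[
X_i=\frac{\alpha_0}{2n}\sum_qy_sy_q\,(z_s\cdot z_q)\,A_i\,\phi'(w_i\cdot z_q),
\qquad
A_i=\int_0^1\phi'\big((w_i+a(\bar w_i-w_i))\cdot z_s\big)\,da.
\]
The product $A_i\phi'(w_i\cdot z_q)$ lies in $[0,1]$. Since $h\le\alpha_0$, it equals the indicator of $\{w_i\cdot z_s>0,\ w_i\cdot z_q>0\}$ unless $w_i\cdot z_s$ or $w_i\cdot z_q$ falls in $[-2\alpha_0,2\alpha_0]$. Each of these two variables is $\cN(0,2\sigma^2)$, with density at most $1/(2\sqrt\pi\sigma)$, so the exception has probability at most $3\alpha_0/\sigma=3p^{-\beta/2}$. Using $|z_s\cdot z_q|\le2$, Lemma~\ref{l:kernel} and \eqref{e:wide},
\[
\E\sum_{i=1}^{2p}X_i\ge\alpha_0p\Big(\frac1{16}-6p^{-\beta/2}\Big)\ge\frac{\alpha_0p}{20}.
\]
By Hoeffding's inequality and a union bound, outside an event of probability at most $ne^{-\tau^2p/4}$,
\begin{equation}\label{e:gain}
m_s(\bar\theta)-m_s(\theta^{(0)})\ge(1/20-\tau)\alpha_0p\qquad\text{for all }s.
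\end{equation}

\emph{Step 3: combining the bounds.} By \eqref{e:wide}, the excluded events have total probability at most $4ne^{-\tau^2p^\beta/8}\le4n(\delta/n)^6\le\delta$. Outside them, \eqref{e:compare}, \eqref{e:gain} and $\alpha_0p=p^{1/2-\beta}\ge1$ give
\[
m_s(\theta^{(1)})\ge-\tau+(1/20-2\tau)\alpha_0p\ge p^{1/2-\beta}/50.\qedhere
\]
\end{proof}

\subsection{The Proof}

Work on the event of Lemma~\ref{l:step}. Since $\ell(m)\le e^{-m}$, Part~(a) holds with $C_4=1/50$.

For Part~(b), let $C_5=e^2/120$. Since $C_3(1/2-\beta)\ge9$, we have $p^{1/2-\beta}\ge2^8\log(n/\delta)\ge100\log(en)$. Part~(a) then gives $\log\frac1{enL_1}\ge p^{1/2-\beta}/100>0$. So \eqref{e:rate} applies with $Q_1=C_5/p$, and for $t\ge2$,
\[
\frac1{L_t}\ge\frac{9C_5}{10p}\cdot\frac{p^{2-4\beta}}{10^8}\cdot\frac{p^\beta}{25d}\cdot\frac t2
=\frac{p^{1-3\beta}\,t}{C_6\,d}
\]
for an absolute constant $C_6$. \qed

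\section{Additional Related Work}\label{s:related}

For linear classifiers, Ji and Telgarsky \cite{JT21} analyze gradient descent as ascent on a smoothed margin. With the exponential loss, this margin is the negative logarithm of the total loss, and they use the smoothness of log-sum-exp, which enters our proof as Hoeffding's lemma. With the logistic loss they apply $\ell^{-1}$ in place of the logarithm, and the global smoothness constant can then be as large as $n$. Smoothness of the logarithm of the logistic risk of a linear model is recorded, for example, in \cite{KMM26}.

Writing the loss as $e^{-\psi}$ follows \cite{LL20}. For homogeneous networks, inequalities like Lemma~\ref{l:Phi}(b) appear there and in \cite{JT20a}. Taheri and Thrampoulidis \cite{TT23} study normalized gradient descent on two-layer networks. They control the loss along a step by a log-Lipschitz property, which they combine with a Hessian bound.

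The function $\kappa$ of Lemma~\ref{l:kernel} is the neural tangent kernel \cite{JGH18} of the hidden layer. Discarding the few units that start near the bend of the activation, as in Lemma~\ref{l:step}, is standard in that literature \cite{LL18,JT20b}.

\section{Discussion}\label{s:discussion}

The threshold $1/(en)$ for convergence to zero cannot be raised above $(\log2)/n$, which is less than twice as large. To see this, take $n\ge2$, all labels equal to $1$, and $x_2=\cdots=x_n=-x_1$, so that $z_1\cdot z_2=0$. Start from $w_i=Rz_2-z_1$ for $i\le p$ and $w_i=-z_1$ for $i>p$. Every unit is inactive on the first example, so every update to $w_i$ is a multiple of $z_2$ and leaves $w_i\cdot z_1=-2$ unchanged. Thus $L_t\ge(\log2)/n$ for all $t$ and all step-sizes, although $L_1\to(\log2)/n$ as $R\to\infty$.

The proof also isolates the role of the Huberization. Lemma~\ref{l:Phi}(b) only benefits from a smaller $h$, whereas the constant in Lemma~\ref{l:Phi}(a) grows like $1/h$. An extension to the standard ReLU would need a substitute for that one estimate, and we do not provide one.

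\end{document}
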